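# Collaboratively Learning Nonlinear Models from Features That Are Never Observed Together

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents who each record a label and a subset of the features, with no side information on how the subsets depend on one another. It is classical that such agents cannot in general recover a linear model with Gaussian features. We show that this model is the only generic exception among polynomial models. Let the log-density of the features and the regression function be unknown polynomials of any fixed degrees, and let the noise be independent with an arbitrary unknown law. Outside the Gaussian linear case, almost every model is determined by the laws of the pairs (one feature, label). One feature per agent therefore suffices to recover every interaction and the joint feature distribution. A one-round procedure, FUSE, does so at rate $n^{-1/2}$, sending a number of statistics that does not depend on $n$. The main step is a rigidity theorem for one-dimensional marginals, which we prove by reducing moments modulo primes.

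## 1 Introduction

Suppose several organizations want to predict the same outcome, and each owns a different instrument. One measures rainfall and crop yield, a second measures soil nitrogen and yield, and a third measures temperature and yield, all on different fields. The yield depends on how these quantities interact, yet no record contains two of them. Formally, $y=f(x)+\xi$ with $x\in\mathbb R^d$, and agent $i\in[m]$ holds $n$ samples of $(x_{i+},y)$, where $x_{i+}$ is a subvector of $x$.

Cheng, Cheng and Duchi [6] study this problem for linear $f$ and Gaussian $x$. Their estimator COLLAB merges local least squares fits, using the covariance matrix of all the features to remove omitted-variable bias. They name nonlinear models and non-Gaussian features as directions for future work.

Two obstacles stand in the way. An interaction between features held by different agents can be invisible to every local predictor. Also, if nobody records two features together, it is unclear where knowledge of their dependence should come from. Can the agents learn a nonlinear model from their own data alone, and with little communication?

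We prove that they can, for almost every polynomial model other than the Gaussian linear one. This holds even when each agent sees a single feature, the feature distribution is unknown, and each agent has its own unknown noise law. We assume no sparsity, low rank or conditional independence.

**Contributions.**

1. We prove that the joint feature density and the regression function are generically identified by the agents' local laws, in every dimension and for every pair of degrees except one (Theorem 3.1).
2. We show that, among generic densities $e^{S}$ with $S$ a polynomial of a given degree at least three, a single coordinate marginal determines $S$ up to an affine change of the other coordinates (Theorem 3.2).
3. We give a one-round estimator that is $\sqrt n$-consistent and asymptotically normal, without moment assumptions on the noise (Theorem 3.3).
4. We show that local predictors and their risks do not carry enough information, even when the feature law is known. The Gaussian linear exception and the restriction to generic models are both necessary (Section 5).

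### 1.1 Related Work

**Missing data.** Semiparametric methods for missing covariates typically use some complete observations [16]. Risebrow and Berrett [15] find minimax rates for linear regression with blockwise missingness. Their rates tend to zero only as every pair of blocks is observed together more often, in labeled or unlabeled data.

Without such observations the problem is called statistical matching, or data combination. The joint law is then in general only partially identified [11, 14]. Point identification is known under structural restrictions, such as conditional independence or a factor model with enough shared variables [1]. Our dichotomy resembles Reiersøl's theorem for errors in variables [13], where Gaussianity is also the obstruction. Our use of generic identifiability follows [2].

**Distributed learning.** The closest work is [6]. We take from it the model of agents, the distinction between weak and strong observation models, and the goal of communication sublinear in $n$. Learning from a few attributes per example goes back at least to [4]. Our estimator matches empirical characteristic functions, as in [9]. The count of frequencies it needs adapts a dimension argument of Sontag [17].

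**Polynomial models and arithmetic.** Chen, Li, Li and Zhang [5] learn polynomial transformations of Gaussians from jointly observed outputs. Assaad [3] recovers a polynomial, up to rotation, from its mixed moments at correlated Gaussian inputs. In our problem the input law is unknown and only bivariate marginals need be observed.

Moment recursions for exponential-polynomial densities are standard [10], and reduction modulo primes has been applied to Gaussian moments [7]. Our key lemma is an elementary use of the idea behind Kontsevich's *arithmetic support* of a differential system. The congruence (A.2) on which it rests is classical and appears in [12, §2.5]. To our knowledge, the statistical consequences drawn here are new.

## 2 Mathematical model

Fix $d\ge2$, an even integer $a\ge2$ and an integer $b\ge1$. The features have density proportional to $e^{-V}$, where $V$ is a real polynomial of degree $a$ whose degree-$a$ part is positive away from the origin. The case $a=2$ is a Gaussian with unknown mean and covariance. Larger $a$ allows skewed and multimodal features.

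Agent $i$ has a view $J_i\subset[d]$ of size $d_i$, and we write $x_{i+}=(x_j)_{j\in J_i}$. It observes $n$ i.i.d. copies of $(x_{i+},y)$, where
$$y=f(x)+\xi_i$$
and $f$ is a real polynomial of degree at most $b$. The noise $\xi_i$ is independent of $x$. Its law is arbitrary and unknown, and may depend on $i$. Samples are independent across agents. Our only condition on the views is
$$J_1\cup\dots\cup J_m=[d].$$

We normalize $V(0)=f(0)=0$, so any intercept is part of the noise. The coefficient vector $\theta=(V,f)$ ranges over an open set $\Theta\subset\mathbb R^q$, with
$$q=\binom{d+a}{d}+\binom{d+b}{d}-2 .$$
We write $\iota=\sqrt{-1}$. "Null" and "almost every" refer to Lebesgue measure.

**Objectives.** The first goal is to decide whether the $m$ local laws determine $\theta$. The second is to estimate $\theta$ with communication that does not grow with $n$. Up to the intercept, $\theta$ gives both the full-feature predictor $f$ and each agent's best predictor $\mathbb E[f(x)\mid x_{i+}]$.

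## 3 Our approach

Our main result is the following. Its proof is in Appendix B.

**Theorem 3.1.** *Let $(a,b)\ne(2,1)$. There is a null set $\mathcal N\subset\Theta$, depending only on $(d,a,b)$, with the following property. Let $\theta\in\Theta\setminus\mathcal N$ and $\theta'\in\Theta$, each paired with arbitrary noise laws. If the two models give the same law of $(x_{i+},y)$ for every agent $i$, then $\theta'=\theta$.*

The conclusion is global, and the competing parameter $\theta'$ need not be generic.

### 3.1 General approach

We first remove the noise. For $\tau$ near zero, an agent who sees feature $j$ can form the ratio
$$\frac{\mathbb E\,e^{\iota sx_j+\iota\tau y}}{\mathbb E\,e^{\iota\tau y}}
=\frac{\mathbb E\,e^{\iota sx_j+\iota\tau f(x)}}{\mathbb E\,e^{\iota\tau f(x)}}=:\psi_j(\theta;s,\tau).\tag{1}$$
The function $\psi_j$ is defined wherever $\varphi(\theta;\tau):=\mathbb E\,e^{\iota\tau f(x)}$ is nonzero. As a function of $s$, it is the Fourier transform of the $j$th marginal of the complex measure
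$$\mathsf P_S(dx)=\frac{e^{S(x)}\,dx}{\int e^{S}},\qquad S=-V+\iota\tau f .$$
For $\tau\neq0$ the polynomial $S$ encodes both $V$ and $f$. So we need to recover $S$ from the marginals of $\mathsf P_S$.

We now define the polynomials for which we do this. All critical points are taken over $\mathbb C$. The *leading form* of a polynomial is its top-degree homogeneous part. A form is *nonsingular* if its gradient vanishes only at $0$. A polynomial of degree $r$ in $k$ variables is *simple* if its leading form is nonsingular and it has $(r-1)^k$ critical points with distinct critical values.

A polynomial $S$ of degree $r$ on $\mathbb C^d$, with leading form $F$, is *regular* if:

- (R1) $S$ is simple;
- (R2) for each $j$, the restriction of $F$ to $\{x_j=1\}$ is simple of degree $r$;
- (R3) for each $j$, the gradients $\nabla\partial_kS$, $k\ne j$, are linearly independent at every point of $\Gamma_j=\{x:\partial_kS(x)=0\text{ for all }k\ne j\}$.

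Every polynomial of degree $r\ge3$ outside a proper algebraic subset is regular (Lemma A.3).

**Theorem 3.2.** *Let $S,S'$ be regular polynomials of degree $r\ge3$. Suppose that on $\mathbb R^d$ their real parts are at most $C-c\|x\|^2$ for some $c>0$, and that $\int e^S$ and $\int e^{S'}$ are nonzero. Let $J\subset[d]$ be nonempty, and suppose $\mathsf P_S$ and $\mathsf P_{S'}$ have the same $j$th marginal for each $j\in J$.*

*Then there is an invertible affine map $A$ of $\mathbb C^d$ such that $S'\circ A-S$ is constant and $(Ax)_j=x_j$ for all $j\in J$. If $S$ and $S'$ are real, then $A$ is real.*

When $J=[d]$, the map $A$ is the identity. For real $S,S'$ and any $J$, the separate laws of the $x_j$, $j\in J$, determine their joint law, even if all other coordinates are latent.

The proof, in Appendix A, has two steps. First, if a polynomial lies in the ideal generated by the partial derivatives of $S$, then the expectation of its $p$th power is divisible by $p$, in a suitable ring, for every prime $p$. This forces the $j$th marginal to determine the image of the curve $\Gamma_j$ under $x\mapsto(x_j,\partial_jS)$. Second, this plane curve determines $\Gamma_j$, and then $S$, up to an affine map.

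### 3.2 The FUSE estimator

The agents need to evaluate (1) at only $q+1$ random frequencies. Fix $T>0$ such that no agent's label has a characteristic function with a zero in $[-T,T]$. Every sufficiently small $T$ qualifies. If the labels have variance at most $v$, the bound $\cos t\ge1-t^2/2$ shows that $T=v^{-1/2}$ does.

Given frequencies $\omega_h=(s_h,\tau_h)$, $0\le h\le q$, set
$$\Theta_\omega=\{\theta'\in\Theta:\varphi(\theta';\tau_h)\ne0\text{ for all }h\}.$$
For $\theta'\in\Theta_\omega$, let $G(\theta')$ list the real and imaginary parts of $\psi_j(\theta';\omega_h)$ over all $i\in[m]$, $j\in J_i$ and $h$. Define the barrier
$$\rho(\theta')=\|\theta'\|+1/\operatorname{dist}(\theta',\mathbb R^q\setminus\Theta_\omega).$$

> **Algorithm 1: FUSE**
>
> 1. The server draws $\omega_0,\dots,\omega_q$ independently and uniformly from $[-1,1]\times[-T,T]$, and announces them.
> 2. For each $j\in J_i$ and each $h$, agent $i$ computes the left side of (1) at $\omega_h$, with sample means in place of expectations. It sends these ratios to the server, sending $0$ if a denominator vanishes.
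> 3. The server stacks the messages into a vector $\hat G$, and returns to the agents
> $$\hat\theta\in\operatorname*{argmin}_{\theta'\in\Theta_\omega}\ \Big\{n\|G(\theta')-\hat G\|^2+\rho(\theta')\Big\}.$$

Agent $i$ sends $2(q+1)d_i$ real numbers, once.

**Theorem 3.3.** *Let $(a,b)\ne(2,1)$ and $\theta\in\Theta\setminus\mathcal N$. For almost every draw of the frequencies, the Jacobian $B$ of $G$ at $\theta$ has rank $q$, and*
$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathsf N\big(0,\,(B^\top B)^{-1}B^\top\Omega B(B^\top B)^{-1}\big),$$
*where $\Omega$ is the covariance of the Gaussian limit of $\sqrt n(\hat G-G(\theta))$.*

The proof is in Appendix B. In particular, $\mathbb E_x(\hat f(x)-f(x))^2=O_P(1/n)$ on a fresh sample with all features present.

## 4 Comparison with other methods

Table 1 lists what each method needs to know about the dependence between views.

| Method | Regression | Features | Source of dependence information |
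|---|---|---|---|
| COLLAB [6] | linear | Gaussian, for optimality | known covariance matrix |
| Reweighted imputation [15] | linear | sub-Gaussian | complete unlabeled data, or all pairs observed together |
| Factor-model matching [1] | linear | Gaussian, few factors | enough shared variables |
| FUSE | generic polynomial | generic polynomial log-density | the local data alone, if $(a,b)\neq(2,1)$ |

*Table 1: Assumptions of methods for combining partial views.*

**Imputation.** The first two methods start from information about the joint feature law and use it to fill in, or correct for, the missing coordinates. With disjoint views and no side information, they have nothing to start from. FUSE estimates the joint law, so it also supplies an imputation rule.

**What is given up.** Within the linear model, [6] and [15] provide optimality guarantees, and [15] allows a nonparametric class of feature laws. Our results rely on the polynomial form of the model, and we do not claim that the covariance in Theorem 3.3 is the smallest possible.

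## 5 Lower Bounds

The rate $n^{-1/2}$ cannot be improved, since it is already the local minimax rate with complete data and Gaussian noise. We now examine what information is necessary. Proofs are in Appendix C.

### 5.1 Weak observation model: local predictors and their risks

The nonlinear aggregation rule suggested in [6, §7] takes as input the local predictors, their risks and the feature law. Under squared loss, even the exact values of these inputs can fail to determine $f$.

**Proposition 5.1.** *Suppose some $K\subset[d]$ with $|K|(a-1)\le b$ is contained in no view, and the noise has finite variance. For every $V$ and almost every $f$, there is a model $(V,f')$ with $f'\neq f$ in which each agent has the same regression function $\mathbb E[y\mid x_{i+}]$ and the same risk $\mathbb E\operatorname{Var}(y\mid x_{i+})$.*

With Gaussian features, an interaction of order $b\le d$ thus requires some agent to see all $b$ features in the weak model. By Theorem 3.1, one feature per agent is enough once nonlinear functions of the label are used.

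### 5.2 Strong observation model: all local data

The excluded case is a real exception. This is classical [11], and we include it for completeness.

**Proposition 5.2.** *Let $(a,b)=(2,1)$, $f(x)=\langle\beta,x\rangle$ and $\xi_i\sim\mathsf N(0,\sigma^2)$ with $\sigma>0$. Suppose no view contains both $j$ and $k$, and $(\beta_j,\beta_k)\ne0$. Then a model with a different slope has the same local laws.*

If every pair of features lies in some view, the Gaussian linear model is identified, since (1) gives $\operatorname{Cov}(x,f(x))$. This completes the classification for the model of Section 2. *Generic identifiability fails exactly when $(a,b)=(2,1)$ and some pair of features is never observed together.*

The null set in Theorem 3.1 cannot be dropped in general. With $V=\sum_jx_j^a$ and one feature per agent, $f=x_1x_2$ and $f=-x_1x_2$ give identical local laws.

## 6 Discussion and Future Work

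**Dependence on dimension.** We prove no bound on the size of the limiting covariance, and we expect it to grow very quickly with $d$. The server's optimization problem is also nonconvex. It would be useful to know how much overlap between views restores polynomial sample and time complexity.

**Beyond polynomials.** The arithmetic step uses the fact that integration by parts places all moments in a finitely generated ring. Other families with moment recursions, such as Gaussian mixtures, may admit similar arguments.

**Features that nobody sees.** Theorem 3.2 handles latent coordinates at one value of $\tau$. Extending Theorem 3.1 to them requires showing that the affine map does not depend on $\tau$, which we leave open.

## A Proof of Theorem 3.2

Besides the Nullstellensatz and basic facts on algebraic curves, we use three standard results.

- **(F1)** Polynomials of degree at most $e$ in $k$ variables have at most $e^k$ isolated common zeros. For exactly $k$ polynomials, this holds counting multiplicity (Bézout). In particular, the critical points of a simple polynomial are nondegenerate.
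- **(F2)** A field that is finitely generated as a ring is finite [8, Theorem 4.19].
- **(F3)** If $k$ complex polynomials cut out a set of codimension $k$, and their Jacobian has rank $k$ on a dense subset of it, then they generate a radical ideal [8, Proposition 18.13 and Theorem 18.15].

### A.1 Moments and critical points

Let $S$ have degree $r\ge2$ and nonsingular leading form $F$. Write $D_kg=\partial_kg+g\,\partial_kS$. A *Stein functional* for $S$ is a linear map $\lambda:\mathbb C[x]\to\mathbb C$ with $\lambda(1)=1$ and $\lambda(D_kg)=0$ for all $k$ and $g$. Under the hypotheses of Theorem 3.2, integration against $\mathsf P_S$ is one, by integration by parts.

By the Nullstellensatz, there is $M\ge r$ such that each monomial of degree $M$ can be written as $x^\alpha=\sum_kg_{\alpha k}\partial_kF$, with $g_{\alpha k}$ homogeneous of degree $M-r+1$. For every multi-index $\gamma$,
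$$x^{\alpha+\gamma}=\sum_kD_k(g_{\alpha k}x^\gamma)-\sum_kg_{\alpha k}x^\gamma\,\partial_k(S-F)-\sum_k\partial_k(g_{\alpha k}x^\gamma).\tag{A.1}$$
If $e=M+|\gamma|$, the last two sums have degrees at most $e-1$ and $e-r$.

**Lemma A.1.** *Let $S,S'$ have degree at least two and nonsingular leading forms, and let $\lambda,\lambda'$ be Stein functionals for them. If $\lambda(x_1^h)=\lambda'(x_1^h)$ for all $h\ge0$, then some critical point of $S$ and some critical point of $S'$ have the same first coordinate.*

*Proof.* Suppose not. Both critical sets are bounded algebraic sets, hence finite. So there are coprime univariate polynomials $Q,Q'$ vanishing on their respective first coordinates. By the Nullstellensatz, after replacing them by powers, $Q(x_1)$ and $Q'(x_1)$ lie in the ideals generated by the partials of $S$ and of $S'$. Writing $1$ as a combination of $Q$ and $Q'$ gives a univariate polynomial $P$ with
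$$P(x_1)=\sum_kg_k\,\partial_kS,\qquad 1-P(x_1)=\sum_kg_k'\,\partial_kS'.$$

Let $R\subset\mathbb C$ be the ring generated over $\mathbb Z$ by the following finitely many numbers and their counterparts for $S'$:

- the coefficients of $P$, $S$, the $g_k$ and the $g_{\alpha k}$;
- the values $\lambda(x^\gamma)$ for $|\gamma|<M$.

By (A.1) and induction on the degree, $\lambda$ and $\lambda'$ map $R[x]$ into $R$.

We claim that for every prime $p$ and every $g\in R[x]$,
$$D_k^pg\equiv(\partial_kS)^p\,g\pmod{pR[x]}.\tag{A.2}$$
Indeed, $D_k^pg=e^{-S}\partial_k^p(ge^S)$, and $\partial_k^p$ maps $R[x]$ into $pR[x]$. Leibniz's rule therefore gives $D_k^pg\equiv g\,e^{-S}\partial_k^pe^S$. By Faà di Bruno's formula,
$$e^{-S}\partial_k^pe^S=\sum_{\mathcal B}\prod_{I\in\mathcal B}\partial_k^{|I|}S,$$
where $\mathcal B$ runs over the set partitions of $\mathbb Z/p$. Translation groups these partitions into orbits of size $p$, apart from the two trivial ones. Those contribute $(\partial_kS)^p+\partial_k^pS\equiv(\partial_kS)^p$, which proves (A.2).

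Now raise the two identities for $P$ to the $p$th power. Modulo $pR[x]$,
$$P(x_1)^p\equiv\sum_kD_k^p(g_k^p),\qquad 1-P(x_1)^p\equiv\sum_k(D_k')^p\big((g_k')^p\big).$$
Applying $\lambda$ and $\lambda'$ shows that $\lambda(P(x_1)^p)$ and $1-\lambda'(P(x_1)^p)$ lie in $pR$. By hypothesis their sum is $1$. Thus every prime is invertible in $R$.

But by (F2), the quotient of $R$ by a maximal ideal is a finite field. Its characteristic is not invertible in $R$, a contradiction. ∎

### A.2 The critical curve

Let $S$ be regular of degree $r\ge3$. Write $x=(u,w)$ with $u=x_1$, and let $\Gamma=\Gamma_1$. By (R3), $\Gamma$ is a smooth affine curve. Define $\pi=(u,\partial_1S):\Gamma\to\mathbb C^2$. Parts (ii) and (iii) below are a form of the classical projective normality of smooth complete intersections.

**Lemma A.2.**

- *(i) On $\Gamma$ we have $\|w\|\le C(1+|u|)$.*
- *(ii) Let $h\ge0$ be an integer. A polynomial that is $O(|u|^h)$ on $\Gamma$ as $u\to\infty$ agrees on $\Gamma$ with a polynomial of degree at most $h$.*
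- *(iii) A polynomial of degree at most $e$ that vanishes on $\Gamma$ equals $\sum_{k\ge2}g_k\partial_kS$ with $\deg g_k\le e-r+1$. In particular, an affine function that vanishes on $\Gamma$ is zero.*
- *(iv) $\Gamma$ is irreducible, and $\pi$ is birational onto a plane curve $\Lambda$.*

*Proof.* By (R2), the form $F(0,w)$ is nonsingular, so $\|\nabla_wF(0,w)\|\ge c\|w\|^{r-1}$. This dominates all other terms of $\nabla_wS$ when $\|w\|/(1+|u|)$ is large. That proves (i).

Let $w_1,\dots,w_N$ be the critical points of $F(1,w)$, where $N=(r-1)^{d-1}$. The expression $u^{1-r}(\nabla_wS)(u,uw)$ is a polynomial in $(1/u,w)$, equal to $\nabla_wF(1,w)$ at $1/u=0$. By the implicit function theorem, for large $|u|$ the curve contains $N$ points
$$\big(u,\;u(w_\nu+o(1))\big),\qquad \nu=1,\dots,N.\tag{A.3}$$
The fiber of $\Gamma$ over $u$ is finite by (i), so by (F1) it has no other points.

Suppose $Q$ has degree at most $e$ and is $o(|u|^e)$ on $\Gamma$. By (A.3), its degree-$e$ part $Q_e$ vanishes on the lines spanned by the vectors $(1,w_\nu)$. These lines form the common zero set of $\partial_2F,\dots,\partial_dF$. The Jacobian of these forms has rank $d-1$ on the lines away from the origin, because each $w_\nu$ is nondegenerate.

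By (F3) and homogeneity, $Q_e=\sum_{k\ge2}g_k\partial_kF$ with each $g_k$ homogeneous of degree $e-r+1$, or zero. Hence $Q-\sum_{k\ge2}g_k\partial_kS$ has degree less than $e$ and agrees with $Q$ on $\Gamma$. Iterating proves (ii) and (iii). The last claim in (iii) uses $r\ge3$.

Since $\Gamma$ is smooth, its irreducible components are disjoint. By the Nullstellensatz, the indicator function of a component is the restriction of a polynomial. It is bounded, so it is constant by (ii). Thus $\Gamma$ is irreducible.

Finally, Euler's identity gives $\partial_1F(1,w_\nu)=rF(1,w_\nu)$. At the points (A.3), therefore,
$$\partial_1S=u^{r-1}\big(rF(1,w_\nu)+o(1)\big).$$
For large $|u|$ these $N$ values are distinct, by (R2). So infinitely many fibers of $\pi$ are single points, and $\pi$ has degree one onto the Zariski closure $\Lambda$ of its image. ∎

### A.3 Recovering the polynomial

Suppose first that $J=\{1\}$. Define $\Gamma',\pi',\Lambda'$ from $S'$ in the same way.

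*Step 1: the plane curves coincide.* For real $s$ near zero, both $\int e^{S+\iota su}$ and $\int e^{S'+\iota su}$ are nonzero. The corresponding normalized measures have the same first marginal. Lemma A.1, applied to $S+\iota su$ and $S'+\iota su$, gives $x\in\Gamma$ and $x'\in\Gamma'$ with
$$\pi(x)=\pi'(x')=(x_1,-\iota s).$$
As $s$ varies, the irreducible curves $\Lambda$ and $\Lambda'$ share infinitely many points. Hence they are equal.

*Step 2: the critical curves are affinely equivalent.* By Lemma A.2(iv), there is a birational map $\sigma$ from $\Gamma$ to $\Gamma'$ with $\pi'\circ\sigma=\pi$. By part (i) for $\Gamma'$, its coordinates are bounded by $C(1+|u|)$. They therefore have no poles on the smooth curve $\Gamma$, and are restrictions of polynomials.

By part (ii), $\sigma$ is the restriction of an affine map $A$. Likewise $\sigma^{-1}$ is the restriction of an affine map $A'$. The affine identities $A'Ax=x$ and $(Ax)_1=x_1$ hold on $\Gamma$, so by part (iii) they hold everywhere.

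*Step 3: the polynomials agree.* Let $Q=S'\circ A-S$. For $x\in\Gamma$, both $\nabla S(x)$ and $(\nabla S')(Ax)$ equal $\partial_1S(x)\,e_1$. Since $(Ax)_1=x_1$, the chain rule gives $\nabla Q=0$ on $\Gamma$. So $Q$ equals a constant $c$ on this connected curve.

By Lemma A.2(iii), $Q-c=\sum_{k\ge2}g_k\partial_kS$ with affine $g_k$. Differentiating gives $\sum_{k\ge2}g_k\nabla\partial_kS=0$ on $\Gamma$. By (R3), each $g_k$ vanishes on $\Gamma$, and hence everywhere. Thus $S'\circ A=S+c$.

*Step 4: the affine map is unique.* Suppose an invertible affine map $L$ satisfies $S\circ L=S+c$. Then $L$ permutes the critical points of $S$, and summing the critical values gives $c=0$. The critical values are distinct, so $L$ fixes all $(r-1)^d$ critical points. By (F1), an affine hyperplane contains at most $(r-1)^{d-1}$ of them. They therefore span $\mathbb C^d$ affinely, and $L$ is the identity.

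It follows that at most one invertible affine map $A$ makes $S'\circ A-S$ constant. For general $J$, Steps 1–3 give such a map for each $j\in J$, and these maps must coincide. If $S$ and $S'$ are real, conjugating the coefficients of $A$ gives another such map, so $A$ is real. This proves Theorem 3.2. ∎

### A.4 Regularity is generic

**Lemma A.3.** *Let $r\ge3$. On the space of complex polynomials of degree at most $r$ with zero constant term, there is a nonzero polynomial function $\Delta$ such that $\Delta(S)\ne0$ implies that $S$ is regular of degree $r$.*

*Proof.* By Chevalley's theorem, each condition in (R1)–(R3) defines a constructible set. A constructible set of positive measure contains a nonempty Zariski-open set. So it suffices to show that each condition, for each $j$, holds on a set of positive measure.

Simple polynomials form an open set, because nonsingular leading forms and nondegenerate critical points persist under perturbation. This set is nonempty in any number of variables. Indeed, $\sum_kc_k(x_k^r-rx_k)$ has critical values $(1-r)\sum_kc_k\zeta_k$, where $\zeta_k^{r-1}=1$, and these are distinct for generic $c$. This handles (R1).

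It also handles (R2), since $S\mapsto F|_{x_j=1}$ is a linear surjection onto the polynomials of degree at most $r$ in $d-1$ variables.

By Sard's theorem, for every $S$ and almost every $c$, the polynomial $S-\sum_{k\ne j}c_kx_k$ satisfies (R3) at $j$. Fubini's theorem finishes the proof. ∎

## B Proofs of Theorems 3.1 and 3.3

Write $\psi=(\psi_1,\dots,\psi_d)$. Where $\varphi\ne0$, this function is smooth in $(\theta,s,\tau)$, and it and its $\theta$-derivatives are entire in $s$. We say that a smooth function has *finite order* at a point if some derivative, possibly of order zero, is nonzero there.

**Lemma B.1.** *If a family of real-analytic real functions separates the points of an open set $U\subset\mathbb R^q$, then their gradients span $\mathbb R^q$ almost everywhere in $U$.*

*Proof.* On a connected component of $U$, let $k$ be the largest dimension of the span. Choose $k$ functions and a point at which their gradients are independent. Near that point, their common level set is a connected manifold of dimension $q-k$. Every function in the family is constant on it, by maximality of $k$. Hence $k=q$. The corresponding Jacobian determinant is analytic and not identically zero, so it is nonzero almost everywhere on the component. ∎

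**Proposition B.2.** *Let $(a,b)\ne(2,1)$. There is a null set $\mathcal N$ such that, for $\theta\in\Theta\setminus\mathcal N$, almost every $\tau$ with $\varphi(\theta;\tau)\ne0$, and all $s\in\mathbb R$:*

- *(i) for every $\theta'\ne\theta$ with $\varphi(\theta';\tau)\ne0$, the function $\psi(\theta';\cdot)-\psi(\theta;\cdot)$ has finite order at $(s,\tau)$;*
- *(ii) for every nonzero $v\in\mathbb R^q$, the directional derivative $\partial_v\psi(\theta;\cdot)$ has finite order at $(s,\tau)$.*

### B.1 Proof of Proposition B.2 when $r=\max\{a,b\}\ge3$

Fix $\tau\ne0$ and put $S_\theta=-V+\iota\tau f$. Define the open sets
$$\Theta_\tau=\{\theta\in\Theta:\varphi(\theta;\tau)\ne0\},\qquad U_\tau=\{\theta\in\Theta_\tau:\Delta(S_\theta)\ne0\}.$$
The complexification of the linear map $\theta\mapsto S_\theta$ is onto the space in Lemma A.3. So $\Delta(S_\theta)$ is a nonzero polynomial in $\theta$, and $\Theta_\tau\setminus U_\tau$ is null.

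On $\Theta_\tau$ consider the moments $m_{jh}(\theta)=\int x_j^h\,d\mathsf P_{S_\theta}$. They determine the entire functions $\psi_j(\theta;\cdot,\tau)$, and hence the marginals. By Theorem 3.2 with $J=[d]$, they separate the points of $U_\tau$.

*Analyticity.* Near any point of $U_\tau$, the coefficients of the $g_{\alpha k}$ in (A.1) can be chosen bounded, with $M$ fixed. This is because surjective linear maps have locally bounded right inverses. Let $I_e=\max_{|\gamma|\le e}|\int x^\gamma e^{S_\theta}|$. Integrating (A.1) gives, locally uniformly in $\theta$,
$$I_e\le CI_{e-1}+Ce\,I_{e-r}\qquad(e\ge M).$$
By induction, $I_e\le C_1^{e+1}(e+1)^{e/r}$ for a sufficiently large constant $C_1$.

A $\theta$-derivative of order $t$ of $\int x_j^he^{S_\theta}$ therefore has modulus at most
$$\max\{1,|\tau|\}^tI_{h+rt}\le C_2^{t+1}\,t!,$$
with $C_2$ independent of $t$. So these integrals, and the moments $m_{jh}$, are real-analytic on $U_\tau$.

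*Excluding nonregular competitors.* By Lemma B.1, almost every point of $U_\tau$ has a neighborhood $W\subset U_\tau$ on which some $q$ of the real and imaginary parts of the moments form a diffeomorphism $\Phi$ onto an open set. The map $\Phi$ is smooth on all of $\Theta_\tau$. Hence $\Phi(\Theta_\tau\setminus U_\tau)$ is null, and so is its preimage in $W$.

Countably many such neighborhoods suffice. Thus almost every $\theta\in\Theta_\tau$ has two properties: no other point of $\Theta_\tau$ has the same moments, and no nonzero direction annihilates all their differentials. For such $\theta$, the functions in (i) and (ii) are entire in $s$ and not identically zero at this $\tau$. They have finite order at every $s$.

*Varying $\tau$.* The pairs $(\theta,\tau)$ at which the first property fails form the projection of a relatively closed subset of an open set of triples $(\theta,\theta',\tau)$. So they form a $\sigma$-compact set. The same holds for the second property, with $v$ in place of $\theta'$. Every $\tau$-section of these sets is null. By Fubini's theorem, almost every $\theta$-section is null. ∎

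### B.2 Proof of Proposition B.2 when $a=b=2$

Every such model can be written with $z\sim\mathsf N(0,I)$ and an invertible matrix $U$ as
$$x=\mu+Uz,\qquad f(x)=\text{const}+\sum_k\big(\tfrac12\kappa_kz_k^2+g_kz_k\big).$$
The map $(\mu,U,\kappa,g)\mapsto\theta$ is a smooth surjection between open sets of the same dimension $q=d^2+3d$, so it takes null sets to null sets. Hence, on an open set of $\theta$ of full measure, the $\kappa_k$ are distinct and all $\kappa_k$, $g_k$, $U_{jk}$ are nonzero. Take $\theta$ in this set.

Gaussian integration shows that $\varphi$ never vanishes and that, with $t=\iota\tau$,
$$\psi_j=\exp\bigg(\iota s\Big[\mu_j+\sum_k\frac{tU_{jk}g_k}{1-t\kappa_k}\Big]-\frac{s^2}2\Big[\sum_k\frac{U_{jk}^2}{1-t\kappa_k}\Big]\bigg).$$
Suppose $\psi(\theta';\cdot)\equiv\psi(\theta;\cdot)$ for some $\theta'\in\Theta$. Then both brackets agree for the two models, as rational functions of $t$.

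The second bracket has $d$ distinct poles. After reordering, this gives $\kappa'=\kappa$ and $(U'_{jk})^2=U_{jk}^2$. The first bracket then gives $\mu'=\mu$ and $U'_{jk}g'_k=U_{jk}g_k$. Thus $g_k'=\pm g_k$. After changing the signs of some $z_k$ in the second model, $g'=g$ and $U'=U$. So $\theta'=\theta$.

The function $\psi$ is jointly real-analytic in $(\theta,s,\tau)$. By Lemma B.1, for almost every $\theta$, no $v\ne0$ has $\partial_v\psi(\theta;\cdot)\equiv0$. A real-analytic function on $\mathbb R^2$ that is not identically zero has finite order everywhere. This proves (i) and (ii). ∎

### B.3 Proof of Theorem 3.1

Each feature is seen by some agent, and characteristic functions are nonzero near the origin. By (1), equality of the local laws gives $\psi(\theta';s,\tau)=\psi(\theta;s,\tau)$ for all $s$ and all small $\tau$. Proposition B.2(i) then forces $\theta'=\theta$. ∎

### B.4 Proof of Theorem 3.3

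**Lemma B.3.** *Let $H(\eta,\omega)$ be a smooth vector-valued function on an open subset of $\mathbb R^q\times\mathbb R^2$. For almost every $(\omega_0,\dots,\omega_q)$, there is no $\eta$ such that $H(\eta,\cdot)$ has a zero of finite order at each $\omega_h$.*

*Proof.* At a zero of finite order, some real component $K$ of some $\omega$-derivative of $H$ satisfies $K=0$ and $\nabla_\omega K\ne0$. There are countably many choices of $K_0,\dots,K_q$. For each, the set
$$\{(\eta,\omega_0,\dots,\omega_q):K_h(\eta,\omega_h)=0,\ \nabla_\omega K_h(\eta,\omega_h)\ne0\text{ for all }h\}$$
is a manifold of dimension $q+2(q+1)-(q+1)=2q+1$. Its projection to $\mathbb R^{2q+2}$ is null. ∎

By the choice of $T$, we have $\varphi(\theta;\tau)\ne0$ on $[-T,T]$. Apply Lemma B.3 twice: to $H(\eta,\omega)=\psi(\eta;\omega)-\psi(\theta;\omega)$ with $\eta\ne\theta$, and to $H(\eta,\omega)=\partial_\eta\psi(\theta;\omega)$ with $\eta\ne0$. Together with Proposition B.2, this shows that for almost every draw, $G(\theta')=G(\theta)$ only at $\theta'=\theta$, and $B$ has rank $q$.

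Fix such a draw. For every compact $\mathcal K\subset\Theta_\omega$ there is then $c_{\mathcal K}>0$ with
$$\|G(\theta')-G(\theta)\|\ge c_{\mathcal K}\|\theta'-\theta\|\qquad(\theta'\in\mathcal K).\tag{B.1}$$

The agents average bounded variables, and the population denominators are nonzero. By the central limit theorem and the delta method,
$$Z_n:=\sqrt n(\hat G-G(\theta))\xrightarrow{d}\mathsf N(0,\Omega).$$

The sublevel sets of $\rho$ are compact subsets of $\Theta_\omega$, so a measurable minimizer $\hat\theta$ exists. Comparing the objective at $\hat\theta$ and at $\theta$ gives
$$n\|G(\hat\theta)-\hat G\|^2+\rho(\hat\theta)\le\|Z_n\|^2+\rho(\theta)=O_P(1).$$
Thus $\hat\theta$ lies in a fixed compact subset of $\Theta_\omega$ with probability as close to one as desired, and $\|G(\hat\theta)-G(\theta)\|=O_P(n^{-1/2})$. By (B.1), $\hat v=\sqrt n(\hat\theta-\theta)$ is $O_P(1)$. So is $v^\star=(B^\top B)^{-1}B^\top Z_n$.

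For $v\in\{\hat v,v^\star\}$, the objective at $\theta+v/\sqrt n$ equals $\|Bv-Z_n\|^2+\rho(\theta)+o_P(1)$. Minimality of $\hat\theta$ now gives
$$\|B(\hat v-v^\star)\|^2=\|B\hat v-Z_n\|^2-\|Bv^\star-Z_n\|^2\le o_P(1).$$
Hence $\hat v=v^\star+o_P(1)$, which proves the theorem. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

Let $g=e^V\big(\prod_{k\in K}\partial_k\big)e^{-V}$. This is a nonconstant polynomial of degree $|K|(a-1)\le b$. For each agent, integrating first over a coordinate in $K\setminus J_i$ shows that $\mathbb E[g\mid x_{i+}]=0$. In particular, $\mathbb Eg=0$. Set
$$\tilde f=f-2\,\frac{\mathbb E[fg]}{\mathbb E[g^2]}\,g .$$
Then $\mathbb E[\tilde f\mid x_{i+}]=\mathbb E[f\mid x_{i+}]$ and $\mathbb E\tilde f^2=\mathbb Ef^2$. So replacing $f$ by $\tilde f$ leaves all local regression functions and risks unchanged. Take $f'=\tilde f-\tilde f(0)$, and add $\tilde f(0)$ to the noise.

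We have $f'\ne f$ unless $\mathbb E[fg]=0$. This equation defines a proper subspace, because it fails at $f=g-g(0)$. ∎

### C.2 Proof of Proposition 5.2

Let $x\sim\mathsf N(\mu,\Sigma)$. For small $\varepsilon\neq0$, define
$$\Sigma'=\Sigma+\varepsilon(e_je_k^\top+e_ke_j^\top),\qquad \beta'=(\Sigma')^{-1}\Sigma\beta .$$
Take features $\mathsf N(\mu,\Sigma')$, slope $\beta'$, and Gaussian noise with mean $\langle\beta-\beta',\mu\rangle$ and variance $\sigma^2+\beta^\top\Sigma\beta-\beta'^\top\Sigma'\beta'$. This variance is positive for small $\varepsilon$.

The mean and covariance of the Gaussian vector $(x,y)$ change only in $\operatorname{Cov}(x_j,x_k)$. No view contains both features, so every local law is unchanged. Finally, $(\Sigma'-\Sigma)\beta\ne0$, so $\beta'\ne\beta$. ∎
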